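\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Statistical Optimality of\\ Interpolated Nearest Neighbor Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning rule can reproduce every noisy training label and still predict well. Xing, Song and Cheng showed this for nearest neighbor rules with singular weights, which attain the minimax rates of regression and classification. We give a short proof of their theorems. Once the covariates are fixed, the error is controlled by two numbers: the radius of the neighborhood and the sum of the squared weights. One elementary lemma bounds the moments of both, and the classification rate then follows from Hoeffding's inequality and a single integral. The proof needs one finite moment of the weight function in place of an exponential moment. The original statements require three small corrections, each of which we justify by a counterexample.
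\end{abstract}

\section{Introduction}

Large neural networks are often trained until the training error vanishes, and they generalize nonetheless \citep{zhang2016}. Nearest neighbor (NN) methods offer a setting in which this behavior can be analyzed completely. From the $k$ observations closest to a test point $x$, one forms the estimator and the classifier
\[
\widehat\eta(x)=\sum_{i=1}^k W_iY_{(i)},\qquad \widehat g(x)=1\{\widehat\eta(x)\ge 1/2\},
\]
with weights that concentrate on a training point as $x$ approaches it. The resulting interpolated-NN rule fits the data exactly.

For equal weights, sharp classification rates under a margin condition are given by \citet{CD14}, \citet{gadat2016} and \citet{doring2018}. \citet{belkin2018} introduced the interpolating weights. They bounded the mean squared error (MSE) in terms of the distance to the $(k+1)$st neighbor, and obtained a suboptimal rate for classification. \citet[Theorems 2 and 4]{xing2018} reached the optimal rate in both problems for weights with a logarithmic singularity, and \citet{xing2022} extended the classification result to a range of power weights.

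Both proofs of the optimal classification rate treat the random weights and the random labels together. They condition on the radius of the neighborhood, clear the denominator of the weights, and study a sum of unbounded variables. \citet{xing2018} use weighted averages of the regression function over balls, an effective decision boundary built from these averages, Bernstein's inequality for sub-exponential variables, and a dyadic slicing of the margin. \citet{xing2022} use a non-uniform Berry--Esseen theorem. For regression, \citet{xing2018} also develop an expansion of an empirical quantile, with a separate lemma for its remainder.

Our aim is a proof that needs none of these tools. We condition on \emph{all} the covariates. The weights are then constants and binary labels are bounded, so Hoeffding's inequality applies, however singular the weight function is. This step is standard when the weights are deterministic; see, for instance, \citet{gadat2016}. What makes it work here is a bound on the higher moments of $\sum_iW_i^2$, which takes a few lines (Lemma~\ref{lem}). The same lemma gives the regression results.

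\section{Interpolated-NN Rule and Model Assumptions}\label{sec:model}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid, where $X$ has density $f$ and support $\X\subset\mathbb R^d$, and let $\eta(x)=\E(Y\mid X=x)$. Throughout, $1\le k<n$. For a fixed $x\in\X$, let $F$ be the distribution function of $\|X-x\|$. The distances $\|X_i-x\|$ are almost surely positive and distinct, and we write $(X_{(i)},Y_{(i)})$ for the observation with the $i$th smallest one. Given a measurable $\phi:(0,1)\to(0,\infty)$, set
\[
R=\|X_{(k+1)}-x\|,\qquad
W_i=\frac{\phi(\|X_{(i)}-x\|/R)}{\sum_{j=1}^k\phi(\|X_{(j)}-x\|/R)},\qquad
S=\sum_{i=1}^kW_i^2 .
\]
Interpolation comes from a singularity at zero, as in $\phi(t)=1-\log t$. We do not require $\phi$ to be monotone or bounded away from zero.

When $Y\in\{0,1\}$, let $g(x)=1\{\eta(x)\ge1/2\}$ and $\Delta(x)=|\eta(x)-1/2|$. Disagreeing with $g$ at $x$ raises the conditional error probability by $2\Delta(x)$, so the expected excess risk is
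\begin{equation}\label{eq:excess}
\mathcal E:=P(\widehat g(X)\ne Y)-P(g(X)\ne Y)=2\,\E\big[\Delta(X)1\{\widehat g(X)\ne g(X)\}\big].
\end{equation}
Here $P$ and $\E$ refer to the training sample and the test point jointly.

Let $\lambda$ be Lebesgue measure, $B(x,r)$ the closed Euclidean ball, $V_d=\lambda(B(0,1))$, and $\nu$ the law on $(0,1)$ with density $d\,t^{d-1}$. We use the following conditions.
\begin{enumerate}
\item[A.0] Weights: $M_q:=\int\phi^q\dd\nu<\infty$ for some $q\ge2$. For classification we also ask that $q>\beta+1$, with $\beta$ from (A.5).
\item[A.1] Noise: $\bar\sigma^2:=\sup_{x\in\X}\mathrm{Var}(Y\mid X=x)<\infty$.
\item[A.2] Smoothness: $|\eta(x)-\eta(y)|\le A\|x-y\|^\alpha$ on $\X$, where $A,\alpha>0$.
\item[A.3] Regular support: $\lambda(\X\cap B(x,r))\ge c_0V_dr^d$ for $x\in\X$ and $0<r\le r_0$, where $c_0,r_0>0$.
\item[A.4] Density: $\X$ is compact, and $0<f_-\le f\le f_+<\infty$ on $\X$.
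\item[A.5] Margin: $P(\Delta(X)<t)\le Bt^\beta$ for all $t>0$, where $\beta\ge0$.
\end{enumerate}
For regression at a single point $x$, the support may be unbounded, and (A.3)--(A.4) are replaced by
\begin{enumerate}
\item[A.4$'$] $f$ is continuous and positive at $x$, and $\E\big[(Y-\eta(x))^2\{1-F(\|X-x\|)\}^\ell\big]<\infty$ for some $\ell\ge0$.
\end{enumerate}
This expectation is finite if $\E Y^2<\infty$ (take $\ell=0$). Under (A.1)--(A.2) it is also finite if $\E\|X\|^\gamma<\infty$ for some $\gamma>0$ (take $\ell=2\alpha/\gamma$ and use Markov's inequality).

\citet{xing2018} assume that $\phi(T)$ has an exponential moment whenever $T$ has a bounded density. Taking $T\sim\nu$ gives (A.0) for every $q$. They also assume that $f$ is twice continuously differentiable, which we do not need. In three other respects their statements fail as printed, as Appendix~\ref{app} shows, and we correct them as follows.
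\begin{enumerate}
\item[(a)] We require the density to be positive. Their proofs use this, and \citet{xing2022} list it as an assumption. A continuous positive density on a compact support satisfies (A.4).
\item[(b)] On an unbounded support we require the tail condition in (A.4$'$). Without it the MSE can be infinite for every $n$.
\item[(c)] Their constant $c_1$ in the bias term tends to $1$ only after $k/n$ is divided by a density factor, as in \eqref{eq:reg} and \eqref{eq:cor} below.
\end{enumerate}

\section{Main Results}

Theorem~\ref{thm:reg}, Corollary~\ref{cor} and Theorem~\ref{thm:class} below correspond to the results with the same numbers in \citet{xing2018}. As in that paper, they are upper bounds. The matching minimax lower bounds for $\alpha\le1$ are due to \citet{stone1982} and, when $\alpha\beta\le d$, to \citet{audibert2007}; they play no role in the proofs. The letter $C$ denotes a constant that may change from line to line and depends only on $\phi$, $d$ and the constants in the hypotheses.

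\subsection{Two Numbers Control the Error}

Following \citet{belkin2018}, we split the error into a bias and a noise term:
\begin{equation}\label{eq:split}
\widehat\eta(x)-\eta(x)=b+N,\qquad
b=\sum_{i=1}^kW_i\{\eta(X_{(i)})-\eta(x)\},\qquad
N=\sum_{i=1}^kW_i\{Y_{(i)}-\eta(X_{(i)})\}.
\end{equation}
Condition on $\mathbf X=(X_1,\dots,X_n)$. Then $b$ is a constant, with $|b|\le AR^\alpha$ by (A.2), and $N$ is a sum of independent centered variables. Under (A.1), therefore,
\begin{equation}\label{eq:mse}
\E\big[(\widehat\eta(x)-\eta(x))^2\mid\mathbf X\big]\le A^2R^{2\alpha}+\bar\sigma^2S .
\end{equation}
The inequality of \citet{hoeffding1963} states that independent centered variables $Z_i$, confined to intervals of lengths $w_i$, satisfy $P(\sum_i Z_i\ge t)\le\exp(-2t^2/\sum_i w_i^2)$ for $t\ge0$. For binary labels and either choice of sign, it gives
\begin{equation}\label{eq:hoeff}
P(\pm N\ge t\mid\mathbf X)\le e^{-2t^2/S}.
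\end{equation}
The labels have now been integrated out. It remains to show that $R^d$ is of order $k/n$, and that $S$ is of order $1/k$, its value for the ordinary $k$-NN rule.

\subsection{Regression}

The following lemma does both. It concerns only the order statistics of the distances to $x$.

\begin{lemma}\label{lem}
Let $a,K,\rho>0$. Suppose that $F(r)\ge ar^d$ for $0<r\le\rho$, and that $V_df\le Ka$ on $B(x,\rho)$. Then, for every $s>0$ and every $q\ge2$ with $M_q<\infty$,
\[
\E\big[R^s1\{R\le\rho\}\big]\le\Big(\frac{k+\lceil s/d\rceil}{an}\Big)^{s/d},
\qquad
\E\big[S^{q/2}1\{R\le\rho\}\big]\le Ck^{-q/2},
\]
where $C$ depends only on $\phi$, $d$, $q$ and $K$.
\end{lemma}

\begin{proof}
List the $k$ smallest distances in the order of their sample indices. Their joint density with $R$, at $(u_1,\dots,u_k,r)$, is
\begin{equation}\label{eq:joint}
n\binom{n-1}{k}\{1-F(r)\}^{n-k-1}F'(r)\prod_{i=1}^kF'(u_i)1\{0<u_i<r\}.
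\end{equation}
Integrating out the $u_i$ shows that $F(R)\sim\mathrm{Beta}(k+1,n-k)$. With $m=\lceil s/d\rceil$, it follows that
\[
\E F(R)^m=\prod_{j=1}^m\frac{k+j}{n+j}\le\Big(\frac{k+m}{n}\Big)^m .
\]
Since $R^d\le F(R)/a$ when $R\le\rho$, Jensen's inequality gives the first bound.

Now condition on $R=r\le\rho$. By \eqref{eq:joint}, the $k$ listed distances divided by $r$ are iid variables $T_i$ with density $rF'(rt)/F(r)$. In polar coordinates $F'(u)\le Ka\,d\,u^{d-1}$ for $u\le\rho$, so the law of $T_i$ is at most $K\nu$. Put $\xi_i=\phi(T_i)$, so that $S=\sum_i\xi_i^2/(\sum_i\xi_i)^2$. As $\phi$ is positive, we can fix $\tau>0$ with $K\nu(\phi<\tau)\le1/16$. By a union bound over subsets, the event that at least half of the $\xi_i$ are below $\tau$ has probability at most $2^k16^{-k/2}=2^{-k}$. On this event we use $S\le1$. Off it, $\sum_i\xi_i\ge k\tau/2$, and convexity gives
\[
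S^{q/2}\le\Big(\frac{4}{\tau^2k}\cdot\frac1k\sum_{i=1}^k\xi_i^2\Big)^{q/2}
\le\Big(\frac{4}{\tau^2k}\Big)^{q/2}\frac1k\sum_{i=1}^k\xi_i^q .
\]
Hence $\E[S^{q/2}\mid R=r]\le2^{-k}+(2/\tau)^qKM_q\,k^{-q/2}\le Ck^{-q/2}$.
\end{proof}

Inserting the lemma into \eqref{eq:mse} gives the pointwise MSE.

\begin{theorem}[Optimal Rate for Regression]\label{thm:reg}
Assume (A.0)--(A.2) and (A.4$'$), and let $k\to\infty$ with $k/n\to0$. For all large $n$,
\begin{equation}\label{eq:reg}
\E(\widehat\eta(x)-\eta(x))^2\le c_1A^2\Big(\frac{k}{V_df(x)\,n}\Big)^{2\alpha/d}+\frac{c_2\bar\sigma^2}{k},
\end{equation}
where $c_1\to1$ and $c_2$ depends only on $\phi$ and $d$. In particular, the MSE is $O(n^{-2\alpha/(2\alpha+d)})$ when $k\asymp n^{2\alpha/(2\alpha+d)}$.
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1/3)$, and choose $\rho>0$ with $|f-f(x)|\le\theta f(x)$ on $B(x,\rho)$. Lemma~\ref{lem} applies with $a=(1-\theta)V_df(x)$, $K=2$, $s=2\alpha$ and $q=2$. By \eqref{eq:mse}, the event $\{R\le\rho\}$ contributes at most the right side of \eqref{eq:reg} with $c_1=(1-\theta)^{-2\alpha/d}+o(1)$.

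On $\{R>\rho\}$ we use $(\widehat\eta(x)-\eta(x))^2\le\sum_{i\le k}(Y_{(i)}-\eta(x))^2$. If $R>\rho$ and $X_j$ is among the $k$ nearest neighbors, then $n-k$ of the other $n-1$ distances exceed both $\rho$ and $\|X_j-x\|$. Summing over $j$ and over these sets of distances, we see that for $n-k\ge\ell$ the event contributes at most
\[
n\binom{n-1}{k-1}\{1-F(\rho)\}^{n-k-\ell}\;\E\big[(Y-\eta(x))^2\{1-F(\|X-x\|)\}^\ell\big].
\]
The binomial coefficient is $e^{o(n)}$ because $k/n\to0$, and $F(\rho)>0$. So this term is exponentially small in $n$, and it changes $c_1$ by $o(1)$. As $\theta$ was arbitrary, we may take $c_1\to1$.
\end{proof}

On a compact support there is no second event to consider. Under (A.3)--(A.4), take
\begin{equation}\label{eq:uniform}
\rho=\mathrm{diam}(\X),\qquad a=c_0V_df_-\min\{1,r_0/\rho\}^d,\qquad K=V_df_+/a .
\end{equation}
For $x\in\X$ and $r\le\rho$ we have $F(r)\ge c_0V_df_-\min\{r,r_0\}^d\ge ar^d$, and $R\le\rho$ almost surely. Thus Lemma~\ref{lem} holds at every $x\in\X$, with the same constants and without the indicators. Taking expectations in \eqref{eq:mse} proves the following.

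\begin{corollary}\label{cor}
Assume (A.0)--(A.4), and let $a$ be as in \eqref{eq:uniform}. For all $1\le k<n$,
\begin{equation}\label{eq:cor}
\E(\widehat\eta(X)-\eta(X))^2\le\sup_{x\in\X}\E(\widehat\eta(x)-\eta(x))^2\le c_1A^2\Big(\frac{k}{an}\Big)^{2\alpha/d}+\frac{C\bar\sigma^2}{k},
\end{equation}
where $c_1=(1+\lceil2\alpha/d\rceil/k)^{2\alpha/d}$. The bound is $O(n^{-2\alpha/(2\alpha+d)})$ when $k\asymp n^{2\alpha/(2\alpha+d)}$.
\end{corollary}

\begin{remark}
The two consequences of \eqref{eq:joint} that we used are classical: see \citet{biau2015} for the Beta law, and \citet{CD14} for the conditional independence of the neighbors. \citet{belkin2018} use the latter to bound the first moment of $S$ for power weights, and Corollary~\ref{cor} is close to their argument. Lemma~\ref{lem} adds the higher moments and allows any positive $\phi$. The term $ke^{-ck}$ of the earlier MSE bounds is not needed.
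\end{remark}

\subsection{Classification}

We now combine the same lemma with \eqref{eq:hoeff}.

\begin{theorem}[Optimal Rate for Classification]\label{thm:class}
Let $Y\in\{0,1\}$, and assume (A.0) and (A.2)--(A.5). For all $1\le k<n$, with $\varepsilon=(k/n)^{\alpha/d}+k^{-1/2}$,
\begin{equation}\label{eq:class}
P(\widehat g(X)\ne g(X))\le C\varepsilon^\beta,\qquad \mathcal E\le C\varepsilon^{\beta+1}.
\end{equation}
In particular, $\mathcal E=O(n^{-\alpha(\beta+1)/(2\alpha+d)})$ when $k\asymp n^{2\alpha/(2\alpha+d)}$.

If $\delta\in(0,1)$ and $k\asymp n^{2\alpha/(2\alpha+d)}\{\log(1/\delta)\}^{d/(2\alpha+d)}$, then
\begin{equation}\label{eq:delta}
P(\widehat g(X)\ne g(X))\le\delta+C_0\Big(\frac{\log(1/\delta)}{n}\Big)^{\alpha\beta/(2\alpha+d)},
\end{equation}
where $C_0$ may depend on the constants implicit in $\asymp$, but not on $n$ or $\delta$.
\end{theorem}

\begin{proof}
Fix $x\in\X$ and write $\Delta=\Delta(x)$. If $\widehat g(x)\ne g(x)$, then $b+N$ in \eqref{eq:split} moves $\eta(x)$ by at least $\Delta$ in the direction of $1/2$. One of the two terms accounts for half of this, so \eqref{eq:hoeff} gives
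\begin{equation}\label{eq:p}
P(\widehat g(x)\ne g(x))\le P(2AR^\alpha\ge\Delta)+\E e^{-\Delta^2/(2S)}=:p_1(x)+p_2(x).
\end{equation}
By Markov's inequality, $p_1(x)\le C\,\E R^{\alpha q}/\Delta^q$. Since $e^{-y}\le Cy^{-q/2}$ for $y>0$, also $p_2(x)\le C\,\E S^{q/2}/\Delta^q$. Lemma~\ref{lem}, with the constants \eqref{eq:uniform}, now yields
\[
p_i(x)\le\min\{1,(h_i/\Delta)^q\},\qquad h_1=C(k/n)^{\alpha/d},\quad h_2=Ck^{-1/2}.
\]
This bound and \eqref{eq:p} hold trivially when $\Delta=0$, with $h_i/0=\infty$.

Let $j\in\{0,1\}$. Then $\Delta^jp_i(x)\le h_i^j\min\{1,(h_i/\Delta)^{q-j}\}$. Writing the mean of this minimum as the integral of its tail and using (A.5), we get
\begin{equation}\label{eq:int}
\E\big[\Delta(X)^jp_i(X)\big]\le h_i^j\int_0^1P\big(\Delta(X)<h_iu^{-1/(q-j)}\big)\dd u
\le Bh_i^{\beta+j}\int_0^1u^{-\beta/(q-j)}\dd u .
\end{equation}
The last integral is finite because $q>\beta+1$. In view of \eqref{eq:p} and \eqref{eq:excess}, the cases $j=0$ and $j=1$ are the two bounds in \eqref{eq:class}.

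For \eqref{eq:delta}, put $L=\log(1/\delta)$ and $h=(L/n)^{\alpha/(2\alpha+d)}$. The choice of $k$ makes $(k/n)^{\alpha/d}\asymp\sqrt{L/k}\asymp h$. If $L\ge1$, then $\varepsilon=O(h)$ and \eqref{eq:class} suffices. Suppose that $L<1$. Lemma~\ref{lem} gives $2\,\E S\le C_1/k$ for a constant $C_1$. By $e^{-y}\le1/(1+y)$ and Jensen's inequality, whenever $\Delta^2\ge2C_1L/k$ we have
\[
p_2(x)\le\E\frac{2S}{2S+\Delta^2}\le\frac{1}{1+k\Delta^2/C_1}\le\frac1{1+2L}\le e^{-L}=\delta .
\]
So $\E p_2(X)\le\delta+B(2C_1L/k)^{\beta/2}=\delta+O(h^\beta)$ by (A.5), while $\E p_1(X)=O(h^\beta)$ by \eqref{eq:int}.
\end{proof}

\begin{remark}
The passage from a pointwise deviation bound to a margin rate goes back to \citet{audibert2007}, who use exponential tails and dyadic slices. \citet{doring2018} integrate against the distribution of the margin in their study of the ordinary $k$-NN rule. Inequality \eqref{eq:int} is a version of this idea for polynomial tails.
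\end{remark}

\begin{remark}
For $\phi(t)=t^{-\kappa}$, we have $M_q<\infty$ exactly when $\kappa q<d$. Theorem~\ref{thm:class} therefore covers $\kappa<d/\max\{2,\beta+1\}$. This range is strictly larger than that of the rate theorem in \citet{xing2022}, which requires $\kappa<d/3$ when $\beta<2$, and $\kappa<d/m$ when $\beta\ge2$, where $m$ is the least even integer greater than $\beta+1$.
\end{remark}

\section{Conclusion and Discussion}

Interpolated-NN has the same rates as ordinary $k$-NN because it uses the same neighborhood and keeps $\sum_iW_i^2$ of order $1/k$. Integrating out the labels first makes this visible, and leaves only a moment calculation for the weights.

Two limits of the argument deserve mention. We have not shown that the condition $q>\beta+1$ is necessary for the classification rate. Also, the bound $|b|\le AR^\alpha$ ignores the bias reduction that comes from favoring close neighbors, so it cannot detect the gain in the leading constant that \citet{xing2022} establish under stronger smoothness.

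\appendix

\section{Toy Examples}\label{app}

The following examples justify corrections (a)--(c) of Section~\ref{sec:model}. The proofs above do not depend on them. In each one, $d=1$, $\phi(t)=1-\log t$, and the printed assumptions of \citet{xing2018} hold. We use the fact that, given $R$, the unordered neighbors are iid from the law of $X$ restricted to $B(x,R)$, which follows as in \eqref{eq:joint}.

\paragraph{(a) A density with a zero.}
Let $f(u)=\frac{20}{9}u^3$ on $[0,1]$ and $f(u)=\frac{20}{9}u^4$ on $[-1,0]$, and let $Y$ be binary with $\eta(u)=(1+u)/2$. Then $f$ is twice continuously differentiable on its support, $\alpha=1$ and $\beta=4$. Take $k\asymp n^{2/3}$. All statements below are uniform over $|x|\le n^{-1/10}$.

The Beta law gives $F(R)=(1+o_P(1))k/n$. So $R\asymp n^{-1/12}$ with probability tending to one, and then $x/R\to0$. Given such an $R$, the density of a neighbor's position, centered at $x$ and divided by $R$, tends uniformly to $4t^31\{t>0\}$ on $[-1,1]$. Chebyshev's inequality, applied to the numerators and the common denominator in \eqref{eq:split}, gives
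\[
\frac bR=\frac{\int_0^1t^4\phi(t)\dd t}{2\int_0^1t^3\phi(t)\dd t}+o_P(1),\qquad N=O_P(k^{-1/2})=o_P(R).
\]
Hence, for some $c>0$, $\widehat\eta(x)-\eta(x)\ge cn^{-1/12}$ with probability tending to one. The MSE at $0$ is therefore at least of order $n^{-1/6}$, and the integrated MSE is at least of order $n^{-1/6}n^{-4/10}=n^{-17/30}$. Both exceed $n^{-2/3}$. Moreover, $\widehat g(x)\neq g(x)$ with probability tending to one for $x\in[-n^{-1/10},0)$. So $\mathcal E$ is at least of order $\int_0^{n^{-1/10}}u^5\dd u\asymp n^{-3/5}$, which exceeds $n^{-5/3}$.

\paragraph{(b) Very heavy tails.}
Let $X$ have a smooth, bounded, positive density on $\mathbb R$ with $P(|X|>t)=1/\log t$ for large $t$, and let $Y=\eta(X)=|X|$. Then $\widehat\eta(0)-\eta(0)\ge\min_i|X_i|$, and this minimum exceeds a large $t$ with probability $(\log t)^{-n}$. The MSE at $0$ is infinite for all $k$ and $n$.

\paragraph{(c) The scale of the bias.}
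Let $X$ be uniform on $[-1,1]$ and $Y=\eta(X)$, where
\[
\eta(u)=\sum_{j\ge1}\omega_j^{-1/2}\cos(\omega_ju),\qquad\omega_j=2^{j^2}.
\]
Then $\bar\sigma=0$. Since $\sum_j\omega_j^{-1/2}\min\{2,\omega_jr\}=O(r^{1/2})$, (A.2) holds with $\alpha=1/2$. Take $k=\omega_j$ and $n=\omega_j^2$, and let $j\to\infty$. For $|x|<1$ we have $\omega_jR\to1$ in probability, and the terms of $\eta$ other than the $j$th vary in total by $o_P(\omega_j^{-1/2})$ on $B(x,R)$. The law of large numbers gives
\[
\omega_j^{1/2}\{\widehat\eta(x)-\eta(x)\}=(\vartheta-1)\cos(\omega_jx)+o_P(1),\qquad
\vartheta=\frac{\int_0^1\phi(t)\cos t\dd t}{\int_0^1\phi(t)\dd t}<1 .
\]
So, for some $c>0$ and all large $j$, both the MSE at $0$ and the integrated MSE are at least $c/\omega_j=ck/n$. Now multiply all covariates by a constant $\Lambda$. This leaves both errors unchanged and divides $A^2$ by $\Lambda$. For large $\Lambda$, neither error is bounded by $c_1A^2(k/n)^{2\alpha/d}$ with $c_1\to1$. The bounds \eqref{eq:reg} and \eqref{eq:cor} are invariant under this rescaling.

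\end{document}
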